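\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cS{\mathcal{S}}
\def\cY{\mathcal{Y}}
\def\bbR{\mathbb{R}}
\def\bbZ{\mathbb{Z}}
\def\bbP{\mathbb{P}}
\def\eps{\varepsilon}

\begin{document}
\title{\bf A short proof of the convergence of maximum variance unfolding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent {\bf Abstract.}
Maximum Variance Unfolding converges in the large sample limit, in value and in solution, to a variational problem over 1-Lipschitz maps. We give a short and elementary proof of this theorem of Arias-Castro and Pelletier, under the same assumptions. It uses no Lipschitz extension theorem, no covering of a function class and no concentration inequality. In a separate section we also recover their rate of convergence.

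\section{Introduction} \label{sec:intro}

Nonlinear dimensionality reduction looks for low-dimensional coordinates for data lying on or near a submanifold $M \subset \bbR^p$. Well-known methods include ISOMAP \citep{isomap}, Local Linear Embedding \citep{lle} and Maximum Variance Unfolding (MVU) \citep{mvu}. The last of these spreads the data as much as possible without increasing the distance between any two neighbors.

Several papers study MVU for large samples. When $M$ is isometric to a convex domain, \cite{pg} relate its output to the geodesic distances, and \cite{ajp} bound the embedding error. For general $M$, \cite{ap} prove that the value and the solutions of MVU converge to those of a continuum problem. Theirs is the only proof of this theorem that we know of. It interpolates each feasible configuration by a Lipschitz map, invoking a Kirszbraun theorem for the intrinsic metric of $M$. It then controls the energy uniformly over Lipschitz maps, using covering numbers and Hoeffding's inequality for U-statistics, and deduces convergence in value. A further compactness argument yields convergence in solution.

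In this note we show that, if compactness is used first, the other two steps can be dropped. We extend a discrete solution to $M$ by copying the value at the nearest data point. The resulting step function is 1-Lipschitz up to a vanishing additive error, so a subsequence converges uniformly to a map that is exactly 1-Lipschitz. It remains to compare this limit with one competitor at a time, and the ordinary Law of Large Numbers suffices for that. Both conclusions come out of this one comparison.

The ingredients are known, and our contribution is to observe that they are enough. Following a path by nearby data points goes back to \cite{bernstein}. Shrinking a competitor to make it feasible is taken from \cite{ap}. Nearest-neighbor extensions are used for Lipschitz learning by \cite{calder} and \cite{rb}. The latter paper is the closest to ours in method: it proves compactness and $\Gamma$-convergence for real-valued functions on Euclidean domains, under analogues of \eqref{reg} and \eqref{slow} below. Our Lemma~\ref{lem:compact} is a familiar variant of the Arzel\`a--Ascoli Theorem \citep[cf.][Lem.~4.2]{mpr}, and the final comparison is the usual one in $\Gamma$-convergence.

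Section~\ref{sec:converge} contains the theorem and its entire proof. Section~\ref{sec:quant} is a supplement on the rate of convergence, and Section~\ref{sec:discussion} gathers a few remarks. Statements of \cite{ap} are quoted from the arXiv version.

\section{From the discrete problem to its continuum limit} \label{sec:converge}

We first recall the two problems. Let $\mu$ be a Borel probability distribution with compact support $M \subset \bbR^p$, and let $x_1, x_2, \dots \in M$ be the data points. For $r > 0$, let $\cY_{n,r}$ be the set of $Y = (y_1, \dots, y_n) \in (\bbR^p)^n$ such that
\[
\|y_i - y_j\| \le \|x_i - x_j\| \quad \text{whenever} \quad \|x_i - x_j\| \le r.
\]
The intrinsic distance $\delta_M(x,x')$ is the infimum of those $T$ for which some 1-Lipschitz path $\gamma: [0,T] \to M$ joins $x$ to $x'$. Let $\cF_L$ be the set of maps $f: M \to \bbR^p$ that are $L$-Lipschitz for $\delta_M$. The problems are
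\begin{align*}
\text{Discrete MVU:} &\quad \text{maximize } \cE(Y) := \frac{1}{n(n-1)} \sum_{i \ne j} \|y_i - y_j\|^2 \text{ over } Y \in \cY_{n,r}; \\
\text{Continuum MVU:} &\quad \text{maximize } \cE(f) := \iint \|f(x) - f(x')\|^2 \mu({\rm d}x) \mu({\rm d}x') \text{ over } f \in \cF_1.
\end{align*}
We write $\cS_1$ for the set of solutions of the second, and $Y_n(f) = (f(x_1), \dots, f(x_n))$.

\medskip
\noindent {\bf Regularity assumption.} For some non-decreasing $c: [0,\infty) \to [0,\infty)$ with $\lim_{r \to 0} c(r) = 0$,
\begin{equation} \label{reg}
\delta_M(x,x') \le \big(1 + c(\|x - x'\|)\big) \|x - x'\|, \quad \forall x, x' \in M.
\end{equation}
Since $M$ is bounded, this gives $\|x - x'\| \le \delta_M(x,x') \le K \|x - x'\|$ for a constant $K$. Hence $(M, \delta_M)$ is compact and the maps in $\cF_1$ are continuous. We fix a number $D > \max \delta_M$.

\medskip
\noindent {\bf Radius requirement.} With $\eta_n := \max_{x \in M} \min_{i \le n} \|x - x_i\|$, the radii $r_n > 0$ satisfy
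\begin{equation} \label{slow}
r_n \to 0 \quad \text{and} \quad \eta_n / r_n \to 0 \quad \text{almost surely}.
\end{equation}
In \cite{ap}, the phrase ``$r_n \to 0$ sufficiently slowly'' stands for the condition that $\sum_n \bbP(\eta_n > \lambda_n r_n) < \infty$ for some $\lambda_n \to 0$. That condition implies \eqref{slow} by the Borel--Cantelli Lemma, so the following contains their Theorem~1.

\begin{thm} \label{thm:conv}
Suppose that the support $M$ of $\mu$ is compact, connected and satisfies \eqref{reg}, and that $x_1, x_2, \dots$ are independent with distribution $\mu$. Under \eqref{slow}, with probability one,
\begin{equation} \label{E-conv}
\sup\{\cE(Y) : Y \in \cY_{n,r_n}\} \to \sup\{\cE(f) : f \in \cF_1\},
\end{equation}
and every sequence of solutions $\hat Y_n = (\hat y_1, \dots, \hat y_n)$ of Discrete MVU with radius $r_n$ satisfies
\begin{equation} \label{S-conv}
\inf_{f \in \cS_1} \max_{i \le n} \|\hat y_i - f(x_i)\| \to 0.
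\end{equation}
Moreover, there is a deterministic sequence $\rho_n \to 0$ such that \eqref{slow} holds whenever $\rho_n \le r_n \to 0$.
\end{thm}

The proof has three parts, and only the first involves probability.

\subsection{The Law of Large Numbers}

Apply the strong Law of Large Numbers to each of the countably many monomials in $p$ variables. Polynomials are uniformly dense among continuous functions on $M$, so with probability one,
\begin{equation} \label{lln}
\frac1n \sum_{i \le n} h(x_i) \to \int h \, {\rm d}\mu \quad \text{simultaneously for all continuous } h: M \to \bbR.
\end{equation}
(This is the classical observation of \cite{var}.) Now, for any bounded measurable $g: M \to \bbR^p$,
\[
\cE(Y_n(g)) = \frac{2n}{n-1} \bigg[ \frac1n \sum_{i \le n} \|g(x_i)\|^2 - \Big\| \frac1n \sum_{i \le n} g(x_i) \Big\|^2 \bigg],
\qquad
\cE(g) = 2 \bigg[ \int \|g\|^2 {\rm d}\mu - \Big\| \int g \, {\rm d}\mu \Big\|^2 \bigg].
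\]
A uniformly small change in $g$ changes the two averages by little. Hence, when \eqref{lln} holds, along any subsequence,
\begin{equation} \label{energy}
g_n \to g \text{ uniformly, with $g$ continuous} \quad \Longrightarrow \quad \cE(Y_n(g_n)) \to \cE(g).
\end{equation}

The last assertion of the theorem also follows. By \eqref{lln}, the sequence $(x_i)$ is dense in the support $M$, so $\eta_n \downarrow 0$ almost surely, by compactness. Choose $n_1 < n_2 < \cdots$ with $\bbP(\eta_{n_k} > k^{-2}) \le 2^{-k}$, and let $\rho_n = 1/k$ for $n_k \le n < n_{k+1}$. By the Borel--Cantelli Lemma and monotonicity, almost surely $\eta_n \le \rho_n^2$ for all large $n$, and then $\eta_n / r_n \le \rho_n$ if $r_n \ge \rho_n$.

\subsection{Nearest neighbors and compactness}

We say that a map $f: M \to \bbR^p$, not necessarily continuous, is {\em $\eps$-short} if
\begin{equation} \label{short}
\|f(x) - f(x')\| \le \delta_M(x,x') + \eps, \quad \forall x, x' \in M.
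\end{equation}

\begin{lem} \label{lem:nn}
If $\eta_n \le r/4$, then each $Y \in \cY_{n,r}$ equals $Y_n(f)$ for an $\eps$-short map $f$, with $\eps = 2 \eta_n \lceil 2D/r \rceil$.
\end{lem}

\begin{proof}
Let $f(x) = y_i$, where $x_i$ is the point among $x_1, \dots, x_n$ nearest to $x$, ties going to the smallest index. The constraints force $y_i = y_j$ when $x_i = x_j$, so $Y = Y_n(f)$.

Let $\gamma: [0,T] \to M$ be a 1-Lipschitz path from $x$ to $x'$ with $T \le D$. Set $m = \lceil 2D/r \rceil$ and $z_k = \gamma(kT/m)$. The data points nearest to $z_{k-1}$ and $z_k$ are at Euclidean distance at most $T/m + 2\eta_n \le r$ from each other. The constraint therefore applies to them, and gives
\[
\|f(z_k) - f(z_{k-1})\| \le T/m + 2\eta_n.
\]
Sum over $k = 1, \dots, m$ and take the infimum over $\gamma$.
\end{proof}

\begin{lem} \label{lem:compact}
Let $(f_n)$ be uniformly bounded, with $f_n$ being $\eps_n$-short and $\eps_n \to 0$. Then a subsequence converges uniformly to some $f \in \cF_1$.
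\end{lem}

\begin{proof}
By diagonal extraction, we may assume that $(f_n)$ converges at each point of a countable dense subset of $M$. Given $t > 0$, take a finite part $Z$ of this subset such that every point of $M$ is within $\delta_M$-distance $t$ of $Z$. By \eqref{short},
\[
\|f_n - f_m\|_\infty \le 2t + \eps_n + \eps_m + \max_{z \in Z} \|f_n(z) - f_m(z)\|,
\]
which is at most $3t$ for large $n$ and $m$. So $(f_n)$ is uniformly Cauchy, and its limit satisfies \eqref{short} with $\eps = 0$.
\end{proof}

\subsection{Convergence in value and in solution: proof of \eqref{E-conv} and \eqref{S-conv}}

Fix a realization for which \eqref{lln} holds and $\eta_n / r_n \to 0$. For large $n$, Lemma~\ref{lem:nn} applies with $r = r_n$, and its error $\eps_n \le 4D\eta_n/r_n + 2\eta_n$ tends to $0$. Both problems are invariant under translations, so we may restrict attention to configurations with $y_1 = 0$. The feasible ones form a closed set, which is bounded by Lemma~\ref{lem:nn}, so solutions exist. Let $\hat Y_n$ be any of them, and write $\hat Y_n = Y_n(f_n)$ with $f_n$ being $\eps_n$-short. Since $f_n(x_1) = 0$, we have $\|f_n\|_\infty \le D + \eps_n$.

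By Lemma~\ref{lem:compact}, any subsequence has a further subsequence along which $f_n \to f \in \cF_1$ uniformly. Take any $g \in \cF_1$ and let $g_n = g/(1 + c(r_n))$. Then $g_n \to g$ uniformly, and $Y_n(g_n) \in \cY_{n,r_n}$ by \eqref{reg}. Using \eqref{energy} twice, and the optimality of $\hat Y_n$, we get along this subsequence
\[
\cE(g) = \lim \cE(Y_n(g_n)) \le \lim \cE(\hat Y_n) = \cE(f).
\]
Thus $f \in \cS_1$, the values $\cE(\hat Y_n)$ tend to $\sup_{\cF_1} \cE$, and $\max_{i \le n} \|\hat y_i - f(x_i)\| \le \|f_n - f\|_\infty \to 0$. Since every subsequence has a further subsequence along which \eqref{E-conv} and \eqref{S-conv} hold, they hold along the whole sequence. This completes the proof of Theorem~\ref{thm:conv}. \qed

\section{A quantitative bound} \label{sec:quant}

\cite{ap} reuse their estimates to obtain a rate in \eqref{E-conv}, which compactness alone does not provide. For completeness we derive that rate here. Nothing in this section is needed for Theorem~\ref{thm:conv}. Let $B(x,s)$ denote a closed Euclidean ball, and assume that, for some $A, \kappa > 0$ and $d \ge 1$,
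\begin{equation} \label{quant-ass}
c(r) \le A r \quad \forall r \ge 0, \qquad \mu(B(x,s)) \ge \kappa s^d \quad \forall x \in M, \ \forall s \in (0,1].
\end{equation}

\begin{thm} \label{thm:quant}
Let $M$ and $(x_i)$ be as in Theorem~\ref{thm:conv}, and assume \eqref{quant-ass}. If $r_n \to 0$ and $r_n \gg r_n^\dag := (\log(n)/n)^{1/d}$, then almost surely,
\[
\Big| \sup_{Y \in \cY_{n,r_n}} \cE(Y) - \sup_{f \in \cF_1} \cE(f) \Big| = O\big(r_n + r_n^\dag/r_n + n^{-1/(d+2)}\big).
\]
\end{thm}

This contains their Theorem~2. There, $M$ is a compact, connected, $d$-dimensional $C^2$ submanifold, possibly with $C^2$ boundary and with $d = p$ allowed, and $\mu(B(x,s))$ is at least a constant times the volume of $B(x,s) \cap M$. To check \eqref{quant-ass}, note that each small ball of such an $M$ lies in the image of one of finitely many bi-Lipschitz charts $\psi: U \to M$ with Lipschitz derivative, where $U \subset \bbR^d$ is a ball or a half-ball. The length and the chord of $\psi([u,u'])$ both equal $\|{\rm d}\psi_u(u' - u)\| + O(\|u' - u\|^2)$. This gives \eqref{reg} with $c(r) = Ar$ for nearby points. It extends to all points with a larger $A$, since $\delta_M$ is then bounded by compactness and connectedness. Also, for a constant $C$, the ball $B(\psi(u), s)$ contains $\psi(U \cap B(u, s/C))$, whose volume is at least a constant times $s^d$.

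\subsection{Interpolation}

For the rate we do use a Lipschitz interpolant. Some care is needed, because Kirszbraun's theorem for metric spaces has curvature hypotheses \citep{ls}, and its conclusion can fail for $(M, \delta_M)$. Indeed, let $M \subset \bbR^2$ be a thin, smoothly bounded neighborhood of three unit segments leaving the origin at equal angles. The map sending the three tips to the vertices of an equilateral triangle of side $1.9$ is 1-Lipschitz for $\delta_M$. It has no 1-Lipschitz extension to the origin, since the circumradius $1.9/\sqrt{3}$ exceeds $1$.

We therefore use only the Euclidean theorem of \cite{kirsz}: a 1-Lipschitz map from a subset of $\bbR^p$ to $\bbR^p$ has a 1-Lipschitz extension to $\bbR^p$. A standard gluing by partition of unity then gives Lemma~1 of \cite{ap}, with $8p$ in place of their constant $6$.

\begin{lem} \label{lem:interp}
If $\eta_n \le r/4$, then each $Y \in \cY_{n,r}$ equals $Y_n(f)$ for some $f \in \cF_L$, with $L = 1 + 8p\eta_n/r$.
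\end{lem}

\begin{proof}
Let $h = r/(4\sqrt{p})$ and, for $a \in h\bbZ^p$, let $\phi_a(x) = \prod_{k=1}^p (1 - |x^{(k)} - a^{(k)}|/h)_+$. These functions sum to one, and $\phi_a$ vanishes outside $B(a, r/4)$. Changing one coordinate at a time shows that
\[
\sum_a |\phi_a(x') - \phi_a(x)| \le \frac{2}{h} \|x' - x\|_1 \le \frac{8p}{r} \|x' - x\|.
\]
The data points in $B(a, r/2)$ are within $r$ of one another, so there is a 1-Lipschitz $F_a: \bbR^p \to \bbR^p$ with $F_a(x_i) = y_i$ at each of them. Then $f = \sum_a \phi_a F_a$ is locally Lipschitz and $Y_n(f) = Y$.

Fix $x \in M$, with nearest data point $x_i$, and write
\[
f(x') - f(x) = \sum_a \phi_a(x') \big(F_a(x') - F_a(x)\big) + \sum_a \big(\phi_a(x') - \phi_a(x)\big) \big(F_a(x) - y_i\big).
\]
For $x'$ close enough to $x$, only those $a$ with $\|a - x\| \le r/4$ contribute. For these, $x_i \in B(a, r/2)$, so $\|F_a(x) - y_i\| \le \eta_n$. Hence $\|f(x') - f(x)\| \le L \|x' - x\|$. It follows that $f \circ \gamma$ has speed at most $L$ almost everywhere, for each 1-Lipschitz path $\gamma$ in $M$, and so $f \in \cF_L$.
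\end{proof}

\subsection{Bounds on the energy: proof of Theorem~\ref{thm:quant}}

Let $W_n = \sup_{f \in \cF_1} \cE(Y_n(f)) \le D^2$. When $\eta_n \le r_n/4$, \eqref{reg} and Lemma~\ref{lem:interp} give
\[
(1 + A r_n)^{-2} \, W_n \le \sup_{Y \in \cY_{n,r_n}} \cE(Y) \le (1 + 8p\eta_n/r_n)^2 \, W_n.
\]
So it suffices to show that, almost surely, $\eta_n = O(r_n^\dag)$ and $W_n = \sup_{\cF_1} \cE + O(n^{-1/(d+2)})$.

For $s \in (0,1]$, take a maximal family $z_1, \dots, z_N \in M$ with mutual distances greater than $s$. The balls $B(z_k, s/2)$ are disjoint, so $N \le \kappa^{-1} (2/s)^d$. The balls $B(z_k, s)$ cover $M$, so $\bbP(\eta_n > 2s) \le N e^{-n \kappa s^d}$. This is summable in $n$ when $\kappa s^d = 3 \log(n)/n$, which proves the first claim.

Next, partition $M$ into Borel cells $Q_k \subset B(z_k, s)$. Let $\mu_n$ be the empirical distribution, and let $\Delta = \frac12 \sum_k |\mu_n(Q_k) - \mu(Q_k)|$, which is the maximum of $\mu_n(U) - \mu(U)$ over all unions $U$ of cells. For $f \in \cF_1$, the function $\|f(x) - f(x')\|^2$ is bounded by $D^2$, and it changes by at most $4DKs$ when each argument is moved to the point $z_k$ attached to its cell. Integrating against $\mu_n \otimes \mu_n$ and $\mu \otimes \mu$, we obtain
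\[
|\cE(Y_n(f)) - \cE(f)| \le D^2/n + 8DKs + 4D^2 \Delta, \quad \forall f \in \cF_1.
\]
The binomial bound $\bbP(\mu_n(U) - \mu(U) > t) \le e^{-2nt^2}$ \citep{hoeffding} gives $\bbP(\Delta > Cs) \le 2^N e^{-2C^2 n s^2}$. Take $s = n^{-1/(d+2)}$, so that $ns^2 = s^{-d}$. For $C$ large enough the bound is summable in $n$, and the second claim follows. \qed

\section{Discussion} \label{sec:discussion}

We close with three remarks on the proof of Theorem~\ref{thm:conv}.
\begin{itemize}
\item {\em Other sampling schemes.} Given \eqref{lln} and \eqref{slow}, the argument is deterministic. Under \eqref{slow}, it therefore applies to equidistributed designs and to stationary ergodic samples. It also applies when the sample is drawn afresh for each $n$, since the fourth-moment proof of the strong law still yields \eqref{lln}.

\item {\em Approximate solutions.} Optimality of $\hat Y_n$ was used only in the limit. So \eqref{S-conv} holds for any feasible configurations whose energy is within $o(1)$ of the maximum.

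\item {\em Rates for the solutions.} Like the original proof, ours gives no rate in \eqref{S-conv}. \cite{ajp} obtain a mean-square bound when $M$ is isometric to a convex domain. We know of none for general $M$.
\end{itemize}

\end{document}
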